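\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\grad}{\nabla}
\newcommand{\Hess}{\nabla^2}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\Unif}{Unif}
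\numberwithin{equation}{section}

\title{The Critical Perturbation Radius for Escaping Saddle Points:\\
Sharp Thresholds for Perturbed and Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbed gradient descent leaves a saddle point by adding a random vector of radius $r$ and then running an episode of gradient steps. We determine, up to absolute constants, how large $r$ can be. For functions on $\R^d$ with $\ell$-Lipschitz gradient and $\rho$-Lipschitz Hessian, the critical radius for finding an $(\epsilon,\sqrt{\rho\epsilon})$-second-order stationary point is
\[
r_\star\asymp \sqrt{\epsilon/\rho}\;(\log d)^{-1/3},
\]
independently of $\ell$. Below this radius the method succeeds on every such function. Above it, the perturbations themselves can hold all iterates in a region of strong negative curvature for $e^{\Omega(\sqrt d)}$ episodes. Longer episodes, smaller steps and other distributions for the direction of the perturbation do not help. In particular, the guarantee claimed by Alpay and Alakkad for the radius $\frac18\sqrt{\epsilon/\rho}$ is false. The same tools give the second-order counterpart of the Robbins--Monro condition. With additive isotropic noise and steps $\eta_n=O(n^{-\alpha})$, $\alpha>1/2$, stochastic gradient descent reaches approximate second-order stationary points of every such function if and only if $\sum_n\eta_n/\log^2 n=\infty$. With the classical steps $1/n$ it can converge to a circle of strict saddle points.
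\end{abstract}

\section{Introduction}

Random perturbation is the standard remedy for saddle points in non-convex optimization, and its main design parameter is its size. A perturbation of radius $r$ has a component of only about $r/\sqrt d$ along a given escape direction. A larger radius therefore starts the escape sooner and is less easily cancelled by errors in the gradient. Yet the classical analysis \cite{jin2017} takes $r$ smaller than $\epsilon/\ell$.

Write $\gamma=\sqrt{\rho\epsilon}$ for the curvature tolerance. Curvature $-\gamma$ persists over distances of order $\gamma/\rho$, which exceeds $\epsilon/\ell$ by the factor $\ell/\gamma$. Alpay and Alakkad \cite{aa2025} proposed calibrating the perturbation to this length. Their Perturbed Saddle-escape Descent (PSD) uses $r=\gamma/(8\rho)$, and they claim that each episode lowers the objective with high probability. Their argument leaves the motion orthogonal to the escape direction uncontrolled. It raises a basic question: how much noise can this method tolerate?

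The answer comes from an energy balance. A perturbation can raise $f$ by $\ell r^2/2$, but gradient descent soon returns all except $O(\rho r^3)$ of this, on average. Next, negative curvature amplifies the perturbation within time $O(\gamma^{-1}\log d)$, where time is the sum of the step sizes. We show that this forces a path of length $\Omega(\gamma/\rho)$, which dissipates $\Omega(\gamma^3/(\rho^2\log d))$. The two quantities balance at $r_\star$. Conversely, we build a landscape that stores energy of order $\rho r^3$ from every perturbation. It spends that energy on switching the escape direction before the escape can happen.

\subsection{Our Contributions}

\begin{itemize}[leftmargin=*,itemsep=1ex]
\item \textbf{Escape below the critical radius:} PSD succeeds for every $r\le\gamma/(100\rho(\log 3d)^{1/3})$, with explicit constants (Theorem~\ref{thm:safe}). At this radius its leading cost is $O(\ell\Delta_f\epsilon^{-2}\log^2d)$ gradient steps.
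\item \textbf{Trapping above the critical radius:} Once $r$ is larger by an absolute constant factor, exponentially many episodes can pass without a single iterate of acceptable curvature (Theorem~\ref{thm:trap}). This disproves Theorem~3.1 and Lemma~3.3 of \cite{aa2025}.
\item \textbf{A sharp step-size condition for stochastic gradient descent:} The condition $\sum\eta_n=\infty$ does not ensure second-order stationarity. The right condition is $\sum\eta_n/\log^2n=\infty$ (Theorem~\ref{thm:sgd}).
\item \textbf{Attraction to sets of strict saddles:} A circle of strict saddles can attract gradient descent from an open set of initial points (Corollary~\ref{cor:gd}). It can also attract stochastic gradient descent with steps $1/n$.
\end{itemize}

\subsection{Related Work}

\textbf{Perturbed gradient methods.} Ge et al.\ \cite{ge2015} proved polynomial-time escape. Jin et al.\ \cite{jin2017,jin2021} obtained $O(\ell\Delta_f\epsilon^{-2}\chi^4)$ steps, where $\chi$ is logarithmic in $d$ and the other parameters. Yin et al.\ \cite{yin2019} enlarge the perturbation to withstand adversarial gradient errors. These works give sufficient choices of the radius. We know of no earlier determination of the largest admissible one.

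\textbf{Accelerated and second-order methods.} Momentum, dedicated curvature searches and trust regions lead to different algorithms, several of them faster \cite{carmon2018,neon2,jin2018,zhang2021,dragomir2026}. Our subject is the tolerance of the unmodified method to noise, and we do not claim to improve on their rates.

\textbf{Asymptotic avoidance.} Randomly initialized gradient descent almost surely does not converge to a strict saddle point \cite{lee2016,panageas2017}, although escape can be exponentially slow \cite{du2017}. See \cite{musat2026} for varying step sizes. Stochastic approximation avoids unstable points \cite{pemantle1990,brandiere1996}. It also avoids unstable sets under a normal hyperbolicity or spectral gap hypothesis \cite{benaim1999,mertikopoulos2020}. In our examples the iterates approach a set without converging to a point, and Hessian eigenvalues change sign along that set. Our positive results need no gap.

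\textbf{Origins of the techniques.} Bounding the stuck region by coupling two trajectories is due to \cite{jin2017}. Converting movement into function decrease is the improve-or-localize principle of \cite{jin2018}. Non-convergent spiralling descent goes back to Curry \cite{curry1944}; see also \cite{absil2005}. Ratchets that turn noise into directed motion \cite{reimann2002} and stabilization by switching between unstable linear systems \cite{liberzon2003} are classical. Our landscape combines these last three ideas. The new estimates on the positive side are Lemmas~\ref{lem:cost} and~\ref{lem:unstable}.

\section{Mathematical Framework}

\subsection{Notation}
Norms are Euclidean or operator norms, logarithms are natural, and $a_+=\max\{a,0\}$. A random variable $Y$ is $\sigma$-sub-Gaussian if $\E e^{tY}\le e^{\sigma^2t^2/2}$ for all real $t$. If $\xi$ is uniform on the ball $B(0,r)\subset\R^d$ or on its boundary, and $v$ is a unit vector, then $\ip{v}{\xi}$ is $(r/\sqrt d)$-sub-Gaussian. Indeed, its odd moments vanish and its $2m$-th moment is at most $(2m-1)!!\,(r^2/d)^m$.

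\subsection{Regularity Assumptions}

\begin{assumption}[Smoothness]\label{ass:smooth}
The function $f:\R^d\to\R$ is $C^2$, its gradient is $\ell$-Lipschitz, and its Hessian is $\rho$-Lipschitz, where $\rho>0$.
\end{assumption}

\begin{assumption}[Finite Gap]\label{ass:gap}
The function $f$ is bounded below. We put $\Delta_f=f(x_0)-\inf f$.
\end{assumption}

We use the standard Taylor bounds, with remainders $\frac\rho2\norm z^2$ for the gradient and $\frac\rho6\norm z^3$ for the value. We also use the descent inequality
\begin{equation}\label{eq:descent}
f(y-\eta\grad f(y))\le f(y)-\tfrac\eta2\norm{\grad f(y)}^2\qquad(0<\eta\le1/\ell).
\end{equation}

\subsection{Optimality Condition}

\begin{definition}[Approximate Second-Order Stationary Point]
Let $\epsilon>0$ and $\gamma=\sqrt{\rho\epsilon}$. A point $x$ is an $(\epsilon,\gamma)$-SOSP if $\norm{\grad f(x)}\le\epsilon$ and $\lmin(\Hess f(x))\ge-\gamma$. A \emph{strict saddle} is a critical point whose Hessian has a negative eigenvalue.
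\end{definition}

Replacing $f$ by $(\rho^2/\gamma^3)f(\gamma x/\rho)$ gives $\rho=\gamma=\epsilon=1$. We call these \emph{normalized units}. The parameters $\ell,\eta,r,\Delta_f$ become $\ell/\gamma$, $\eta\gamma$, $\rho r/\gamma$ and $\rho^2\Delta_f/\gamma^3$.

\section{Perturbed Descent with a General Radius}

Algorithm~\ref{alg:psd} is the method of \cite{aa2025} with its parameters left free. The curvature test decides only when to stop. As in that paper, we treat the test as exact and count gradient steps.

\begin{algorithm}[ht]
\caption{PSD with step size $\eta$, radius $r$ and episode length $T$}\label{alg:psd}
$x\gets x_0$\;
\While{true}{
 \uIf{$\norm{\grad f(x)}>\epsilon$}{$x\gets x-\eta\grad f(x)$\tcp*{descent step}}
 \uElseIf{$\lmin(\Hess f(x))\ge-\gamma$}{\KwRet{$x$}\;}
 \Else{
  $x\gets x+\xi$ with a fresh $\xi\sim\Unif(B(0,r))$\tcp*{escape episode}
  \lFor{$k=1$ to $T$}{$x\gets x-\eta\grad f(x)$}
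 }
}
\end{algorithm}

\subsection{Main Theoretical Results}

\begin{theorem}[Escape Below the Critical Radius]\label{thm:safe}
Let Assumptions~\ref{ass:smooth}--\ref{ass:gap} hold, with $\gamma\le\ell$ and $0<\eta\le1/(2\ell)$. Suppose that
\[
0<r\le\frac{\gamma}{100\,\rho\,(\log 3d)^{1/3}},\qquad
T\ge\frac{3L}{\eta\gamma},\qquad\text{where } L=\log\frac{\gamma\sqrt d}{\rho r}.
\]
For $\delta\in(0,1)$ put $M=\lceil512L\rho^2\Delta_f/\gamma^3+400\log(1/\delta)\rceil$. With probability at least $1-\delta$, Algorithm~\ref{alg:psd} returns an $(\epsilon,\gamma)$-SOSP after fewer than $M$ episodes and at most $2\Delta_f/(\eta\epsilon^2)+2MT$ gradient steps.
\end{theorem}

For $d\ge2$, the largest admissible $\eta$ and $r$ and the smallest admissible $T$ give
\[
O\!\left(\frac{\ell\Delta_f}{\epsilon^2}\log^2d+\frac{\ell}{\gamma}\log d\,\log\frac2\delta\right)
\]
steps. None of these three parameters depends on $\Delta_f$ or $\delta$.

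\begin{theorem}[Trapping Above the Critical Radius]\label{thm:trap}
There are absolute constants $C$ and $d_0$ with the following property. Let $d\ge d_0$, $\ell\ge C\gamma$ and
\[
r\ge\frac{C\gamma}{\rho\,(\log d)^{1/3}}.
\]
Let $\xi_1,\xi_2,\dots$ be random vectors in $\R^d$ with any fixed joint law such that, for every $i$,
\[
\Prob\bigl(\tfrac34r\le\norm{\xi_i}\le\tfrac32r\bigr)\ge1-e^{-\sqrt d/2}.
\]
Then there are a function $f$ with bounded sublevel sets that satisfies Assumptions~\ref{ass:smooth}--\ref{ass:gap}, and a strict saddle $x_0$ with $\Delta_f\le C(\gamma^3/\rho^2+\gamma r^2)$, for which the following holds with probability at least $1-9e^{-\sqrt d/4}$.

Run gradient descent from $x_0$ with any step size $0<\eta\le1/(2\ell)$. Add $\xi_1,\dots,\xi_m$ to the iterate in turn, where $m\le e^{\sqrt d/4}$, at any times that are at least $(\log d)/(4\eta\gamma)$ steps apart. Then every iterate $x$ satisfies
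\[
\lmin(\Hess f(x))\le-2\gamma\qquad\text{and}\qquad f(x)\ge f(x_0).
\]
\end{theorem}

The uniform law on $B(0,r)$ is covered, because $(3/4)^d\le e^{-\sqrt d/2}$ for $d\ge4$. The perturbation times may depend on the trajectory. We prove Theorem~\ref{thm:safe} now, from two lemmas stated just after the proof, and Theorem~\ref{thm:trap} in Section~\ref{sec:trap}.

\begin{definition}[Confinement]\label{def:confined}
In normalized units, a sequence $y_0,\dots,y_N$ with step sizes $\eta_0,\dots,\eta_{N-1}$ is \emph{confined at $x$} if there is a reference path $\bar y_0=x,\bar y_1,\dots,\bar y_N$ with
\begin{equation}\label{eq:confined}
\sum_{k<N}\norm{\bar y_{k+1}-\bar y_k}\le\frac14,\qquad
\max_{k\le N}\norm{y_k-\bar y_k}\le\frac18,\qquad
\sum_{k<N}\eta_k\norm{y_k-\bar y_k}^2\le\frac1{16}.
\end{equation}
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
Use normalized units. Then $\eta\le1/2$, $r\le1/100$ and $L=\log(\sqrt d/r)\ge\log100$. Put $N=\lceil3L/\eta\rceil\le T$ and $\omega=1/(128L)$, and note that $3L\le\eta N\le3.2L$.
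\begin{enumerate}[leftmargin=*]
\item \textbf{One episode.} Consider an episode started at $x$, with iterates $y_0=x+\xi,\dots,y_T$. Let $I$ be the indicator that $y_0,\dots,y_N$ is confined at $x$. By Lemma~\ref{lem:unstable}, conditionally on the past,
\[
\E I\le e^{L-6L/5}/\sqrt\pi\le1/4.
\]
Take $j$, $\Lambda$ and $g^-$ from Lemma~\ref{lem:cost}. The reference path that equals $x$ for $k<j$ and $y_k$ for $k\ge j$ has length $\Lambda$. It satisfies the last two conditions in \eqref{eq:confined}, since $2r\le1/8$ and $4r^2\eta j\le2r+2r^2\le1/16$. Hence $I=0$ implies $\Lambda>1/4$, and then
\[
\frac{(\Lambda-2r)^2}{2\eta N}\ge\frac{0.23^2}{6.4L}\ge\omega.
\]
Also $r^3L=\frac12r^3\log d+r^3\log(1/r)\le5.2\cdot10^{-6}$, so $6r^3+r^2/(2\eta N)\le\omega/64$. Lemma~\ref{lem:cost} and \eqref{eq:descent} give
\begin{equation}\label{eq:episode}
f(y_T)-f(x)\le\ip{g^-}{\xi}+\omega/64-\omega(1-I).
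\end{equation}

\item \textbf{Number of episodes.} For the $i$-th episode let $Y_i=\ip{g^-}{\xi}/\omega+I-\E I$, with the expectation conditional on the past. Put $Y_i=0$ if the algorithm has already stopped. Since $\norm{g^-}\le1$, the first term is conditionally sub-Gaussian with parameter $128Le^{-L}\le5.9$. The term $I-\E I$ has parameter $1/2$. By H\"older's inequality, $Y_i$ has parameter $6.4$.

By \eqref{eq:episode}, the episode changes $f$ by at most $\omega(Y_i-47/64)$. Descent steps do not increase $f$. If $M$ episodes occur, then
\[
\sum_{i\le M}Y_i\ge\frac{47}{64}M-\frac{\Delta_f}{\omega}\ge\frac{31}{64}M.
\]
This has probability at most $\exp\bigl(-(31/64)^2M/(2\cdot6.4^2)\bigr)\le e^{-M/400}\le\delta$.

\item \textbf{Total complexity.} By \eqref{eq:episode}, an episode raises $f$ by at most $1/50$. A descent step lowers it by at least $\eta/2$. A run with fewer than $M$ episodes therefore has at most $(2/\eta)(\Delta_f+M/50)\le2\Delta_f/\eta+MT$ descent steps. It terminates, and its episodes add at most $MT$ steps.\qedhere
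\end{enumerate}
\end{proof}

The first lemma shows that the lasting cost of a perturbation does not involve $\ell$.

\begin{lemma}[Cubic Cost of a Perturbation]\label{lem:cost}
Let Assumption~\ref{ass:smooth} hold with $\rho=1$. Let $r>0$, $\norm\xi\le r$ and $N\ge1$, and let $y_0=x+\xi,y_1,\dots,y_N$ be gradient descent iterates with step $0<\eta\le1/\ell$. Let $g^-$ be the projection of $\grad f(x)$ onto the negative eigenspace of $\Hess f(x)$. There is an index $j\in\{1,\dots,N\}$ such that $\eta(j-1)\le1/(2r)$, $\norm{y_k-x}\le2r$ for all $k<j$, and
\[
f(y_N)-f(x)\le\ip{g^-}{\xi}+6r^3+\frac{r^2-(\Lambda-2r)_+^2}{2\eta N},
\quad\text{where } \Lambda=\norm{y_j-x}+\sum_{k=j}^{N-1}\norm{y_{k+1}-y_k}.
\]
\end{lemma}

The second shows that instability survives along any short reference path, without a spectral gap.

\begin{lemma}[Persistence of Instability]\label{lem:unstable}
Let Assumption~\ref{ass:smooth} hold with $\rho=1$, and let $\lmin(\Hess f(x))\le-1$. Fix steps $0<\eta_k\le1/(2\ell)$ and vectors $b_k$, and let $y_{k+1}=y_k-\eta_k\grad f(y_k)+b_k$. If $y_0$ is uniform on any ball of radius $r$, then
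\[
\Prob(y_0,\dots,y_N\text{ is confined at }x)\le\frac{\sqrt{d/\pi}}{r}\exp\Bigl(-\frac25\sum_{k<N}\eta_k\Bigr).
\]
\end{lemma}

All lemmas are proved in Appendix~\ref{app:proofs}.

\section{A Landscape Driven by Its Perturbations}\label{sec:trap}

Let $d\ge5$ and write points as $(z,p,u)\in\R^{d-4}\times\R^2\times\R^2$. Put $s=\norm z$ and let $\theta$ be the polar angle of $p$. Define
\begin{align}
\lambda_\pm(\theta)&=-2+2\cdot10^5\,(\pm\sin\theta)_+^4,\label{eq:lambda}\\
F_0(z,p,u)&=s^3\bigl(2+\sin(\theta+20\log s)\bigr)+\tfrac12(\norm p-1)^2
+\tfrac12\lambda_+(\theta)u_1^2+\tfrac12\lambda_-(\theta)u_2^2,\label{eq:F0}
\end{align}
where the first term is $0$ at $s=0$. Also define
\[
\mathcal U=\{s<1,\ \tfrac12<\norm p<\tfrac32,\ \norm u<1\},\qquad
\Gamma=\{z=0,\ \norm p=1,\ u=0\}.
\]

The first term of $F_0$ has a spiral valley, in which descent increases $\theta$ at a speed of order $s^3$. A perturbation resets $s$ to about $r$ and barely moves $(p,u)$. At every angle at least one of $u_1,u_2$ is unstable, but both contract over a full turn. The first turn takes time of order $r^{-3}$, which is too short for escape when $r^{-3}\ll\log d$. Later turns are slower, but by then $u$ is much smaller.

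\begin{lemma}[Regularity]\label{lem:regular}
There are absolute constants $\ell_0\ge2$ and $\rho_0>0$ such that, for every $d\ge5$, the restriction of $F_0$ to $\mathcal U$ extends to a function $F\ge-4$ on $\R^d$ with bounded sublevel sets, $\ell_0$-Lipschitz gradient and $\rho_0$-Lipschitz Hessian. On $\mathcal U$ we have $\lmin(\Hess F)\le-2$. Every point of the circle $\Gamma$ is a strict saddle with $F=0$.
\end{lemma}

From now on $C_0=10^4$.

\begin{lemma}[Rotation Without Escape]\label{lem:motor}
There is an absolute constant $r_0\in(0,1/4)$ with the following property. Let $X_n=(z_n,p_n,u_n)$ satisfy
\[
X_{n+1}=X_n-\eta_n(\grad F(X_n)+\zeta_n),\qquad0<\eta_n\le1/(2\ell_0),
\]
and put $t_n=\sum_{k<n}\eta_k$. Suppose that $0<s_0\le r_0$ and that, with $b=s_0^{-3}$,
\[
\bigl|\norm{p_0}-1\bigr|\le r_0,\qquad\norm{u_0}\le e^{-C_0b},\qquad\norm{\zeta_n}\le e^{-C_0(b+t_n)}\ \text{ for all }n.
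\]
Then for all $n$ we have $F(X_n)>0$ and
\[
s_n^3\le\frac3{b+t_n/200},\qquad\norm{u_n}\le e^{-b-t_n/200},\qquad
\bigl|\norm{p_n}-1\bigr|\le r_0\min\{1,e^{-t_n}+\tfrac14\}.
\]
In particular $B(X_n,1/4)\subset\mathcal U$. If $t_n\to\infty$, the set of accumulation points of $(X_n)$ is $\Gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
We rescale and rotate $F$, and show that the state recovers between perturbations.
\begin{enumerate}[leftmargin=*]
\item \textbf{Scaling.} Put $R=\max\{\rho_0\gamma/\rho,\,2r/r_0\}$ and $\hat r=r/R\le r_0/2$. For an orthogonal matrix $Q$, chosen below, define
\[
f(x)=\gamma R^2F(Q^\top x/R),\qquad x_0=RQ\,(0,(1,0),0).
\]
If $C\ge\ell_0$, then $f$ satisfies Assumption~\ref{ass:smooth}. Also $\Delta_f\le4\gamma R^2$, which gives the stated bound on the gap. In the variable $X=Q^\top x/R$, the method is gradient descent on $F$ with step $\eta\gamma\le1/(2\ell_0)$ and perturbations $Q^\top\xi_i/R$. These are separated by time at least $\frac14\log d$. Since $\hat r=\min\{\rho r/(\rho_0\gamma),r_0/2\}$, large enough $C$ and $d_0$ ensure
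\begin{equation}\label{eq:logd}
\tfrac14\log d\ge200\cdot65\,C_0/\hat r^3.
\end{equation}

\item \textbf{Recovery.} Let $\nu=\frac12\exp(-64C_0/\hat r^3)\le\hat r/4$. Call a point \emph{resting} if
\[
s\le\hat r/4,\qquad\bigl|\norm p-1\bigr|\le r_0/2,\qquad\norm u\le\nu.
\]
Call a rescaled perturbation \emph{typical} if its norm lies in $[\frac34\hat r,\frac32\hat r]$ and its $(p,u)$-component has norm at most $\nu$.

A typical perturbation of a resting point gives $\hat r/4\le s_0\le2\hat r\le r_0$, so $b\le64/\hat r^3$. It also gives $|\norm{p_0}-1|\le r_0$ and $\norm{u_0}\le2\nu\le e^{-C_0b}$. Thus Lemma~\ref{lem:motor} applies with $\zeta_n=0$. Until the next perturbation, all iterates lie in $\mathcal U$ and have $F>0$. By the lemma and \eqref{eq:logd}, every iterate with $t_n\ge\frac14\log d$ is resting again.

The initial point is resting and is fixed by gradient descent. By induction, the conclusion of the theorem holds whenever the first $\lfloor e^{\sqrt d/4}\rfloor$ perturbations are typical.

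\item \textbf{Probability.} Draw $Q$ from Haar measure, independently of the $\xi_i$. Each coordinate of a uniform unit vector exceeds $d^{-1/4}$ in absolute value with probability at most $2e^{-\sqrt d/2}$. Hence, except with probability $9e^{-\sqrt d/2}$, the vector $Q^\top\xi_i/R$ has the required norm and a $(p,u)$-component of norm at most $3\hat rd^{-1/4}$. By \eqref{eq:logd}, this is at most $\nu$. A union bound gives total failure probability at most $9e^{-\sqrt d/4}$. By averaging, some fixed $Q$ achieves this bound.\qedhere
\end{enumerate}
\end{proof}

\section{Algorithm Variants}

\subsection{Random Initialization Without Perturbations}

The avoidance theorems of \cite{lee2016,panageas2017} do not extend from limits to limit sets.

\begin{corollary}\label{cor:gd}
For every $d\ge5$ there is a nonempty open set of initial points from which gradient descent on $F$, with any constant step $0<\eta\le1/(2\ell_0)$, satisfies $\lmin(\Hess F)\le-2$ at every iterate. Its accumulation points form the circle $\Gamma$ of strict saddles.
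\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:motor} with $\zeta_n=0$ on $\{0<s<r_0,\ |\norm p-1|<r_0,\ \norm u<e^{-C_0/s^3}\}$.
\end{proof}

\subsection{Stochastic Variant}

Now let the perturbations arrive at every step and shrink with the step size:
\begin{equation}\label{eq:sgd}
x_{n+1}=x_n-\eta_n(\grad f(x_n)+\xi_n),\qquad n\ge1.
\end{equation}
Here the $\xi_n$ are independent and uniform on $B(0,\sigma)$, for a fixed $\sigma>0$. The role of $\log d$ is taken by $\log n$.

\begin{theorem}[Second-Order Robbins--Monro Condition]\label{thm:sgd}
Let the steps $\eta_n>0$ be deterministic, with $\sum\eta_n=\infty$ and $\eta_n=O(n^{-\alpha})$ for some $\alpha>1/2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $f$ satisfying Assumptions~\ref{ass:smooth}--\ref{ass:gap}, every $x_1$ and every $\epsilon>0$, almost surely
\[
\sum_{n\ge2}\frac{\eta_n}{\log^2n}\,\mathbf 1\{x_n\text{ is not an }(\epsilon,\sqrt{\rho\epsilon})\text{-SOSP}\}<\infty.
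\]
Thus, if $\sum\eta_n/\log^2n=\infty$, infinitely many iterates are $(\epsilon,\sqrt{\rho\epsilon})$-SOSPs.
\item If $\sum\eta_n/\log^2n<\infty$, then for every $\delta\in(0,1)$ there are $c>0$, a function $f$ on $\R^3$ satisfying Assumptions~\ref{ass:smooth}--\ref{ass:gap}, and a point $x_1$, such that with probability at least $1-\delta$,
\[
\lmin(\Hess f(x_n))\le-2c\qquad\text{for all }n.
\]
\item If $\eta_n=O(1/n)$, the conclusion of (b) holds for a function on $\R^5$ with bounded sublevel sets. On the same event, the accumulation points of $(x_n)$ form a circle of strict saddles.
\end{enumerate}
\end{theorem}

For example, steps of order $(\log n)^a/n$ with $a\ge0$ succeed on every function exactly when $a\ge1$.

\begin{proof}
Fix $0<\beta<\alpha-1/2$ and let $\Xi_n=\sum_{k\ge n}\eta_k\xi_k$. The series converges almost surely, and its coordinates are $O(n^{1/2-\alpha})$-sub-Gaussian. By the Borel--Cantelli lemma,
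\begin{equation}\label{eq:tail}
Z:=\sup_n n^\beta\norm{\Xi_n}<\infty\quad\text{almost surely}.
\end{equation}
\begin{enumerate}[leftmargin=*]
\item \textbf{Finite dissipation.} For (a), use normalized units. For large $n$, smoothness gives
\[
\E f(x_{n+1})\le\E f(x_n)-\tfrac12\eta_n\E\norm{\grad f(x_n)}^2+\tfrac12\ell\sigma^2\eta_n^2.
\]
So $\sum\eta_n\norm{\grad f(x_n)}^2<\infty$ almost surely. Indices with $\norm{\grad f(x_n)}>1$ therefore contribute a finite amount to the sum in (a), as do indices with $\eta_n<n^{-2}$. Call $n$ \emph{bad} if $\norm{\grad f(x_n)}\le1$, $\eta_n\ge n^{-2}$ and $\lmin(\Hess f(x_n))<-1$.

\item \textbf{The cost of a bad index.} Let $n'$ be the least index with $\sum_{n<k<n'}\eta_k\ge10\log n$. Conditionally on all noise vectors except $\xi_n$, the point $x_{n+1}$ is uniform on a ball of radius $\sigma\eta_n$. For large $n$, Lemma~\ref{lem:unstable} gives
\[
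\Prob(n\text{ is bad and }x_{n+1},\dots,x_{n'}\text{ is confined at }x_n)\le\sqrt d\,\sigma^{-1}n^{-2}.
\]
Almost surely only finitely many of these events occur.

For a bad $n$, consider the reference path $\bar y_k=x_n-\sum_{n<i<k}\eta_i\grad f(x_i)$, for $n<k\le n'$. It satisfies $\norm{x_k-\bar y_k}\le\eta_n+2Zn^{-\beta}$. The last two conditions of \eqref{eq:confined} thus hold for all large bad $n$, so the first must fail. By Cauchy--Schwarz, for such $n$,
\[
\sum_{n\le k<n'}\eta_k\norm{\grad f(x_k)}^2\ge\frac1{16\cdot11\log n},
\qquad\text{whereas}\qquad
\sum_{n\le k<n'}\frac{\eta_k}{\log^2k}\le\frac{11}{\log n}.
\]
Cover the large bad indices greedily by disjoint intervals $[n,n')$, each beginning at a bad index. Summing over these intervals proves (a).

\item \textbf{Reduction to small deterministic errors.} Let $\Phi$ have an $\ell_\Phi$-Lipschitz gradient. Put $f(x)=cR^2\Phi(x/R)$ and $X_n=(x_n-\Xi_n)/R$. Then \eqref{eq:sgd} becomes
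\[
X_{n+1}=X_n-c\eta_n(\grad\Phi(X_n)+\zeta_n),\qquad\norm{\zeta_n}\le\ell_\Phi\norm{\Xi_n}/R.
\]
By \eqref{eq:tail}, for any $\nu>0$ we can choose $R$ so that, with probability at least $1-\delta$,
\begin{equation}\label{eq:small}
\norm{\zeta_n}\le\nu n^{-\beta}\quad\text{and}\quad\norm{x_n/R-X_n}\le\nu n^{-\beta}\qquad\text{for all }n.
\end{equation}

\item \textbf{The examples.} For (c), let $\eta_n\le a/n$. Take $\Phi=F$ with $d=5$, and $x_1/R=(r_0/2,(1,0),0)$. Choose $c$ with $ca\le\min\{1/(2\ell_0),\beta/C_0\}$. The elapsed time $t_n=\sum_{k<n}c\eta_k$ then satisfies $e^{-C_0t_n}\ge e^{-\beta}n^{-\beta}$. For small $\nu$, \eqref{eq:small} implies all hypotheses of Lemma~\ref{lem:motor} for the sequence starting at $X_1$, with $b\le(r_0/4)^{-3}$. So the points $x_n/R$ lie in $\mathcal U$ and have accumulation set $\Gamma$.

For (b), take $\Phi$, $c$ and $\nu$ from Lemma~\ref{lem:slope} below, and $x_1=0$.\qedhere
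\end{enumerate}
\end{proof}

\begin{lemma}[A Slope Adapted to the Step Sizes]\label{lem:slope}
Let $\beta>0$, and let $\eta_n>0$ be bounded, with $\sum\eta_n=\infty$ and $\sum_{n\ge2}\eta_n/\log^2n<\infty$. There are $c>0$, $\nu\in(0,1/4)$ and a function $\Phi$ on $\R^3$ satisfying Assumptions~\ref{ass:smooth}--\ref{ass:gap} with the following property. If
\[
\norm{X_1}\le\nu,\qquad X_{n+1}=X_n-c\eta_n(\grad\Phi(X_n)+\zeta_n),\qquad\norm{\zeta_n}\le\nu n^{-\beta},
\]
then $\lmin(\Hess\Phi)\le-2$ on $B(X_n,1/4)$ for every $n$.
\end{lemma}

\section{Failure Modes and Mitigations}

\begin{corollary}[Failure of the Dimension-Free Radius]
Fix $\rho,\epsilon>0$, $\delta\in(0,1)$ and $\ell\ge C\gamma$. For all large $d$ there is an instance satisfying the assumptions of \cite{aa2025}, with $\Delta_f=O(\gamma^3/\rho^2)$, on which the following holds with probability $1-o(1)$. Their Algorithm~1 does not decrease $f$ in its first episode, and it does not return an $(\epsilon,\gamma)$-SOSP within $\lfloor e^{\sqrt d/4}\rfloor$ episodes.
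\end{corollary}
\begin{proof}
Their parameters satisfy $\eta=1/(2\ell)$, $r=\gamma/(8\rho)$ and $\eta\gamma T\ge4\log d$. Apply Theorem~\ref{thm:trap} with $(\log d)^{1/3}\ge8C$.
\end{proof}

On these instances Lemma~3.3 of \cite{aa2025} asserts a decrease in each episode, and their Theorem~3.1 asserts success within $O(\log d)$ gradient evaluations.

\begin{remark}[Mitigation]
It suffices to divide their radius by $12.5(\log3d)^{1/3}$. For $d\ge2$ and $\Delta_f>0$, their episode length satisfies $\eta\gamma T\ge4\log(32d)\ge3L$, so Theorem~\ref{thm:safe} then applies.
\end{remark}

\begin{remark}[Limitations]
The constants $C$ and $d_0$ are very large, and we have not tried to reduce them. Theorem~\ref{thm:trap} makes no prediction for the dimensions used in the experiments of \cite{aa2025}. The radius threshold concerns episodes of at least order $(\log d)/(\eta\gamma)$ steps, and we leave shorter episodes open. Our hard functions have Lipschitz Hessians but are not analytic. The proof of Theorem~\ref{thm:sgd}(a) uses that the noise does not depend on the iterate.
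\end{remark}

\begin{table}[ht]
\centering\small
\caption{Perturbation radii for unmodified gradient descent, at constant confidence. Only the leading term of each upper bound is shown, and $\chi$ is the logarithmic factor of \cite{jin2017}.}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Result}&\textbf{Radius}&\textbf{Gradient steps}\\
\midrule
Jin et al.\ \cite{jin2017}&$\Theta(\epsilon/(\ell\chi^2))$&$O(\ell\Delta_f\epsilon^{-2}\chi^4)$\\
Theorem~\ref{thm:safe}&$\frac1{100}\sqrt{\epsilon/\rho}\,(\log3d)^{-1/3}$&$O(\ell\Delta_f\epsilon^{-2}\log^2d)$\\
Theorem~\ref{thm:trap}&at least $C\sqrt{\epsilon/\rho}\,(\log d)^{-1/3}$&$e^{\Omega(\sqrt d)}$ in the worst case\\
\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Detailed Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:cost} (Cubic Cost)}

Let $g=\grad f(x)$ and $H=\Hess f(x)$. Superscripts $+$ and $-$ denote the projections onto the nonnegative and negative eigenspaces of $H$. The model $q(z)=\ip gz+\frac12\ip z{Hz}$ splits as $q(z)=q(z^+)+q(z^-)$. Put $z_k=y_k-x$ and $G_k=\grad f(y_k)$.

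Let $J=\min\{N,\lceil1/(2\eta r)\rceil\}$. Let $j$ be the first $k\in\{1,\dots,J\}$ with $\norm{z_k-\xi^-}>r$, or $j=J$ if there is none. For $k<j$ we have $\eta k\le1/(2r)$, $\norm{z_k^+}\le r$ and $\norm{z_k}\le2r$. Hence
\begin{equation}\label{eq:taylor}
\norm{G_k-\grad q(z_k)}\le2r^2,\qquad f(y_k)-f(x)\le q(z_k^+)+q(z_k^-)+\tfrac43r^3.
\end{equation}
Fix $k<j$. Convexity on the nonnegative eigenspace gives
\begin{equation}\label{eq:convex}
q(z_k^+)\le\ip{\grad q(z_k)}{z_k^+}\le\ip{G_k^+}{z_k^+}+2r^3
=\frac{\norm{z_k^+}^2-\norm{z_{k+1}^+}^2}{2\eta}+\frac\eta2\norm{G_k^+}^2+2r^3.
\end{equation}
For $i<k$, concavity on the negative eigenspace gives
\[
q(z_{i+1}^-)-q(z_i^-)\le-\eta\ip{\grad q(z_i)}{G_i^-}
\le-\eta\norm{G_i^-}^2+2\eta r^2\norm{G_i^-}\le-\frac\eta2\norm{G_i^-}^2+2\eta r^4.
\]
Since $q(\xi^-)\le\ip{g^-}{\xi}$, summation yields
\begin{equation}\label{eq:concave}
q(z_k^-)\le\ip{g^-}{\xi}-\frac\eta2\sum_{i<k}\norm{G_i^-}^2+r^3.
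\end{equation}
By \eqref{eq:descent}, $f(y_j)\le f(y_k)-\frac\eta2\norm{G_k^+}^2-\frac\eta2\sum_{k\le i<j}\norm{G_i^-}^2$. Combining this with \eqref{eq:taylor}--\eqref{eq:concave},
\[
f(y_j)-f(x)\le\ip{g^-}{\xi}+5r^3+\frac{\norm{z_k^+}^2-\norm{z_{k+1}^+}^2}{2\eta}-\frac\eta2\sum_{i<j}\norm{G_i^-}^2.
\]
Average over $k<j$, and use $\norm{z_j^--\xi^-}^2\le\eta^2j\sum_{i<j}\norm{G_i^-}^2$. With $a=\norm{z_j-\xi^-}$ we obtain
\[
f(y_j)-f(x)\le\ip{g^-}{\xi}+5r^3+\frac{r^2-a^2}{2\eta j}.
\]
Let $\Lambda'=\sum_{j\le k<N}\norm{y_{k+1}-y_k}$, so that $\Lambda\le r+a+\Lambda'$. By \eqref{eq:descent} and Cauchy--Schwarz,
\[
f(y_N)\le f(y_j)-\frac{\Lambda'^2}{2\eta(N-j)},
\]
where the fraction is read as $0$ if $j=N$. If $a>r$, then $a^2-r^2\ge(a-r)^2$ and
\[
\frac{(a-r)^2}{j}+\frac{\Lambda'^2}{N-j}\ge\frac{(a-r+\Lambda')^2}{N}\ge\frac{(\Lambda-2r)_+^2}{N}.
\]
If $a\le r$, then $j=J$, so $r^2/(2\eta j)\le r^3+r^2/(2\eta N)$. Moreover $\Lambda'\ge(\Lambda-2r)_+$. The lemma follows in both cases.\qed

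\subsection{Proof of Lemma~\ref{lem:unstable} (Persistence of Instability)}

The hypothesis on $\Hess f(x)$ gives $\ell\ge1$, so all steps are at most $1/2$.

\paragraph{One step.} Let $H$ be symmetric with $\norm H\le\ell$, and let $\eta\le1/(2\ell)$. Let $w$ be a unit vector with $\mu=\ip w{Hw}\le-5/8$, and let $w'=(I-\eta H)w+\eta e$ with $\norm e\le1/8$. We claim that
\begin{equation}\label{eq:rayleigh}
\norm{w'}\ge1+\frac\eta2,\qquad\frac{\ip{w'}{Hw'}}{\norm{w'}^2}\le\mu+2\eta\norm e^2.
\end{equation}
Put $\kappa=1-\eta\mu$, $S=H-\mu I$ and $a=Sw$. Then $\ip aw=0$ and $w'=\kappa w+\eta(e-a)$. Thus $\norm{w'}\ge\ip{w'}w\ge\kappa-\eta/8\ge1+\eta/2$, which also gives $\kappa\le2\norm{w'}^2$. Since $\eta S\preceq\kappa I$,
\[
\ip{w'}{Sw'}=2\kappa\eta\ip a{e-a}+\eta^2\ip{e-a}{S(e-a)}\le\kappa\eta\bigl(\norm e^2-\norm a^2\bigr).
\]
Dividing by $\norm{w'}^2$ proves \eqref{eq:rayleigh}.

\paragraph{Two trajectories.} Let $v$ be a unit eigenvector for $\lmin(\Hess f(x))$. Take two confined trajectories $y,y'$, with reference paths $\bar y,\bar y'$, such that $y_0-y_0'$ is a nonzero multiple of $v$. Define $w_k=y_k-y_k'$ and
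\[
H_k=\int_0^1\Hess f\bigl(ty_k+(1-t)y_k'\bigr)dt,\qquad
\bar H_k=\int_0^1\Hess f\bigl(t\bar y_k+(1-t)\bar y_k'\bigr)dt.
\]
Then $w_{k+1}=(I-\eta_kH_k)w_k$ and $\bar H_0=\Hess f(x)$. The Lipschitz bound on the Hessian and \eqref{eq:confined} give
\[
\sum_{k<N}\norm{\bar H_{k+1}-\bar H_k}\le\frac14,\qquad\norm{H_k-\bar H_k}\le\frac18,\qquad
\sum_{k<N}\eta_k\norm{H_k-\bar H_k}^2\le\frac1{16}.
\]
Let $\mu_k=\ip{w_k}{\bar H_kw_k}/\norm{w_k}^2$, so $\mu_0\le-1$. While $\mu_k\le-5/8$, we can apply \eqref{eq:rayleigh} with $H=\bar H_k$, $w=w_k/\norm{w_k}$ and $e=(\bar H_k-H_k)w$. This gives
\[
\norm{w_{k+1}}\ge(1+\eta_k/2)\norm{w_k},\qquad
\mu_{k+1}\le\mu_k+2\eta_k\norm{H_k-\bar H_k}^2+\norm{\bar H_{k+1}-\bar H_k}.
\]
By induction, $\mu_k\le-1+\frac18+\frac14=-\frac58$ for all $k\le N$. Both endpoints lie within $3/8$ of $x$, so $\norm{w_N}\le1$. As $1+\eta_k/2\ge e^{2\eta_k/5}$, we conclude that $\norm{w_0}\le\exp(-\frac25\sum_{k<N}\eta_k)$.

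\paragraph{Volume.} The set of $y_0$ with a confined trajectory is closed. By the previous paragraph, it meets each line parallel to $v$ in a set of diameter at most $\exp(-\frac25\sum_{k<N}\eta_k)$. The volumes $V_d$ of unit balls satisfy $V_{d-1}/V_d\le\sqrt{(d+1)/(2\pi)}\le\sqrt{d/\pi}$. Fubini's theorem completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:regular} (Regularity)}

Choose a cutoff $\psi$ with values in $[0,1]$ that is a product of fixed smooth functions of $\norm z^2$, $\norm p^2$ and $\norm u^2$. Let it equal $1$ on $\mathcal U$ and vanish outside $\{s\le2,\ \frac14\le\norm p\le2,\ \norm u\le2\}$. Put
\[
F(X)=\psi(X)F_0(X)+\tfrac12(1-\psi(X))\norm X^2.
\]
Then $F\ge-4$, and $F(X)=\frac12\norm X^2$ outside a ball.

For $z\ne0$ and $1\le j\le3$, the $j$-th derivative of $z\mapsto\norm z$ has norm $O(s^{1-j})$, uniformly in $d$. The function $V(s,\theta)=s^3(2+\sin(\theta+20\log s))$ satisfies $|\partial_s^i\partial_\theta^kV|=O(s^{3-i})$ for $i+k\le3$. On the support of $\psi$, the $j$-th derivative of $V$ with respect to $(z,p)$ is therefore $O(s^{3-j})$ for $j\le3$. Hence $\psi V$ extends as a $C^2$ function across $\{z=0\}$, with zero gradient and Hessian there, and its third derivative is bounded off that subspace. A segment either lies in the subspace or meets it at most once, so the Hessian is Lipschitz.

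All other terms of $F$ are $C^3$, with second and third derivatives bounded uniformly in $d$. On $\mathcal U$, the numbers $\lambda_\pm(\theta)$ are diagonal entries of $\Hess F$, and one of them equals $-2$. Finally, \eqref{eq:F0} shows that $F$ and $\grad F$ vanish on $\Gamma$.\qed

\subsection{Stabilization by Switching}

Both constructions use the following estimate. In it, $A_k$ is an angle and $1/B_k$ is roughly its speed.

\begin{lemma}[Switching]\label{lem:switch}
Let $B_0\ge3$. For $0\le k<n$ suppose that $0<\eta_k\le1$, $\eta_k\lambda_\pm(\theta_k)\le1$, $|\theta_k-A_k|\le1/10$ and
\begin{equation}\label{eq:clock}
\frac{\eta_k}{30B_k}\le A_{k+1}-A_k\le\frac{3\eta_k}{2B_k},\qquad
B_k\le B_{k+1}\le B_ke^{3(A_{k+1}-A_k)/20}.
\end{equation}
Then $B_{k+1}\le B_k+\eta_k/2$ for $k<n$. Suppose also that
\[
u_{k+1}=\operatorname{diag}\bigl(1-\eta_k\lambda_+(\theta_k),\,1-\eta_k\lambda_-(\theta_k)\bigr)u_k-\eta_k\zeta_k,
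\]
with $\norm{u_0}\le e^{-C_0B_0}$ and $\norm{\zeta_k}\le e^{-C_0B_k}$ for $k<n$. Then $\norm{u_n}\le e^{-B_n}$.
\end{lemma}
\begin{proof}
The increments of $A$ are at most $1/2$. The first claim follows from \eqref{eq:clock} and $e^y-1\le2y$ on $[0,1]$. Let $t_k=\sum_{i<k}\eta_i$. We show that for either sign and every $m\le n$,
\begin{equation}\label{eq:average}
\sum_{m\le k<n}\eta_k\lambda_\pm(\theta_k)\ge t_n-t_m-4500B_m.
\end{equation}
Starting from the right, cut $[A_m,A_n)$ into half-open windows of length $3\pi$ and at most one shorter window at the left end. Assign each index $k\in[m,n)$ to the window containing $A_k$.

Fix a window, and let $b$ be the least $B_k$ among its indices. All its indices have $B_k\le e^{9\pi/20}b\le5b$, and their increments of $A$ sum to at most $3\pi+\frac12\le10$. By \eqref{eq:clock}, their steps sum to at most $1500b$.

A full window contains a closed interval of length $\pi/2$ on which $\pm\sin\ge1/\sqrt2$. The indices with $A_k$ in this interval have $\pm\sin\theta_k\ge1/2$. Their increments sum to at least $\pi/2-\frac12\ge1$, so their steps sum to at least $2b/3$. By \eqref{eq:lambda}, a full window contributes to $\sum\eta_k(\lambda_\pm(\theta_k)-1)$ at least
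\[
\frac{2\cdot10^5}{16}\cdot\frac{2b}3-3\cdot1500b\ge0.
\]
The short window has $b=B_m$ and contributes at least $-4500B_m$. This proves \eqref{eq:average}.

Since $0\le1-\eta_k\lambda_\pm\le e^{-\eta_k\lambda_\pm}$, unrolling the recursion gives
\[
\norm{u_n}\le e^{-5500B_0-t_n}+\sum_{m<n}\eta_m\,e^{-C_0B_m+4500B_{m+1}-(t_n-t_{m+1})}.
\]
We have $B_n\le B_m+(t_n-t_m)/2$, so the first term is at most $\frac12e^{-B_n}$. The exponent in the $m$-th summand is at most
\[
-5500B_m+2251-(t_n-t_m)\le-2-B_n-(t_n-t_m)/2.
\]
Finally $\sum_{m<n}\eta_me^{-(t_n-t_m)/2}\le2$, and so $\norm{u_n}\le(\frac12+2e^{-2})e^{-B_n}\le e^{-B_n}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:motor} (Rotation Without Escape)}

All constants in $O(\cdot)$ are absolute, and $r_0$ is chosen small in terms of them. Lift the angles $\theta_n$ to $\R$ so that consecutive ones differ by at most $\pi$. Define
\[
\varphi_n=\theta_n+20\log s_n,\qquad A_n=\theta_n-s_n^2/40,\qquad B_n=b\,e^{3(A_n-A_0)/20}.
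\]
Let $\varphi^-$ be the largest odd multiple of $\pi$ that is at most $\varphi_0$. Let $\varphi^+$ be the smallest even multiple of $\pi$ that is at least $\varphi_0$. We prove by induction that \eqref{eq:clock} holds for $k<n$ and that
\begin{equation}\label{eq:induction}
\begin{gathered}
\varphi^-\le\varphi_n\le\varphi^+,\qquad\tfrac13\le s_n^3B_n\le3,\qquad b+t_n/200\le B_n\le b+t_n/2,\\
\norm{u_n}\le e^{-B_n},\qquad\bigl|\norm{p_n}-1\bigr|\le r_0.
\end{gathered}
\end{equation}
This holds for $n=0$. Assume it up to index $n$.

\paragraph{Expansion of a step.} By \eqref{eq:induction}, $0<s_n\le2r_0$ and $e^{-B_n}\le(3B_n)^{-2/3}\le s_n^2$. Thus $X_n\in\mathcal U$, $\norm{u_n}\le s_n^2$ and $\norm{\zeta_n}\le e^{-C_0B_n}\le s_n^4$. Put $h(\varphi)=6+3\sin\varphi+20\cos\varphi$. At $X_n$,
\[
\partial_sF=s_n^2h(\varphi_n),\qquad\partial_\theta F=s_n^3\cos\varphi_n+O(s_n^4),\qquad\partial_{\norm p}F=\norm{p_n}-1.
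\]
Since $\norm{p_n}=1+O(r_0)$, one step gives
\begin{align}
s_{n+1}&=s_n-\eta_ns_n^2\bigl(h(\varphi_n)+O(r_0)\bigr),\label{eq:s}\\
\theta_{n+1}&=\theta_n-\eta_ns_n^3\bigl(\cos\varphi_n+O(r_0)\bigr),\label{eq:theta}\\
\bigl|\norm{p_{n+1}}-1\bigr|&\le(1-\eta_n)\bigl|\norm{p_n}-1\bigr|+O(\eta_ns_n^3).\label{eq:p}
\end{align}
In particular $0<s_{n+1}<1$. The last term of \eqref{eq:p} is at most $\eta_nr_0/4$. This gives the bound on $\norm{p_{n+1}}$ in \eqref{eq:induction} and, on iterating, the bound in the lemma.

\paragraph{The phase stays between two barriers.} By \eqref{eq:s} and \eqref{eq:theta},
\[
\varphi_{n+1}-\varphi_n=-20\eta_ns_n\bigl(h(\varphi_n)+O(r_0)\bigr).
\]
This increment has absolute value at most $1$. Within distance $1$ of an odd multiple of $\pi$ we have $h\le-1$, so the increment is positive. Within distance $1$ of an even multiple we have $h\ge1$, so it is negative. Hence $\varphi_{n+1}\in[\varphi^-,\varphi^+]$ and $|\varphi_{n+1}-\varphi_0|\le2\pi$. It follows that
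\[
\bigl|\log(s_{n+1}^3B_{n+1})\bigr|=\frac3{20}\Bigl|\varphi_{n+1}-\varphi_0-\frac{s_{n+1}^2-s_0^2}{40}\Bigr|\le\frac{21}{20}<\log3.
\]

\paragraph{The angle advances.} The cosine terms in \eqref{eq:s} and \eqref{eq:theta} cancel in $A$:
\[
A_{n+1}-A_n=\eta_ns_n^3\Bigl(\frac{6+3\sin\varphi_n}{20}+O(r_0)\Bigr)\in\Bigl[\frac{\eta_ns_n^3}{10},\frac{\eta_ns_n^3}2\Bigr].
\]
Together with $\frac13\le s_n^3B_n\le3$, this gives \eqref{eq:clock} for $k=n$, and also $B_{n+1}\ge B_n+\eta_n/200$. Lemma~\ref{lem:switch} now applies, since $\lambda_\pm\le\ell_0$ and $|\theta_k-A_k|=s_k^2/40$. It gives $B_{n+1}\le B_n+\eta_n/2$ and $\norm{u_{n+1}}\le e^{-B_{n+1}}$. The induction is complete.

\paragraph{Conclusion.} The bounds on $s_n$ and $u_n$ follow from \eqref{eq:induction}. Also $F(X_n)\ge s_n^3-\norm{u_n}^2\ge s_n^3-s_n^4>0$. If $t_n\to\infty$, then $B_n\to\infty$. Hence $s_n\to0$, $u_n\to0$ and $\theta_n\to\infty$, and \eqref{eq:p} gives $\norm{p_n}\to1$. The increments of $\theta_n$ tend to zero, so the accumulation set is exactly $\Gamma$.\qed

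\subsection{Proof of Lemma~\ref{lem:slope} (Adapted Slope)}

Write $X=(\theta,u)\in\R\times\R^2$. Let $\psi$ be a fixed smooth, compactly supported function on $\R^2$ that equals $1$ on the unit disc. We take
\[
\Phi(\theta,u)=\int_\theta^\infty\frac{dy}{B(y)}+\frac{\psi(u)}2\bigl(\lambda_+(\theta)u_1^2+\lambda_-(\theta)u_2^2\bigr).
\]
We will construct a smooth $B\ge3$ with $0\le(\log B)'\le3/20$, with $(\log B)''$ bounded, and with $\int_0^\infty dy/B(y)<\infty$. For any such $B$, the function $\Phi$ is bounded below and has a Lipschitz Hessian. Its gradient is $\ell_1$-Lipschitz for an absolute constant $\ell_1\ge2$. Fix $c>0$ with $c\eta_n\le1/(2\ell_1)$ for all $n$, and put $t_n=\sum_{k<n}c\eta_k$.

\paragraph{The profile.} Let $b\ge3$ be a large absolute constant, and let $\nu=e^{-C_0b}$. Define $\Psi(t)=b+(\beta/C_0)\log n$ for $t_n\le t<t_{n+1}$. This function is nondecreasing, and the hypothesis gives $\int_0^\infty\Psi^{-2}<\infty$. Set
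\[
D_0=b,\qquad\tau_j=\sum_{i<j}D_i,\qquad D_{j+1}=\min\{2D_j,\Psi(\tau_j)\}.
\]
Then $D_1=b$ and $D_j\le D_{j+1}\le2D_j$. If $j\ge1$ and $D_{j+1}=\Psi(\tau_j)$, then $1/D_{j+1}\le4D_{j-1}/\Psi(\tau_j)^2$. So in either case of the minimum,
\[
\frac1{D_{j+1}}\le\frac1{2D_j}+4\int_{\tau_{j-1}}^{\tau_j}\frac{dt}{\Psi(t)^2}\qquad(j\ge1).
\]
Summing shows that $\sum1/D_j<\infty$. Let $B=b$ on $(-\infty,0]$. On $[10j,10j+10]$, interpolate $\log B$ from $\log D_j$ to $\log D_{j+1}$, using a fixed smooth monotone step from $0$ to $1$ that has slope at most $1/5$ and is flat near both ends. This $B$ has all the required properties.

\paragraph{The trajectory.} Put $A_k=\theta_k$ and $B_k=B(\theta_k)$. We prove \eqref{eq:clock}, with steps $c\eta_k$, by induction. Suppose that it holds for $1\le k<n$.

We first check that $B_k\le\Psi(t_k)$ for $k\le n$. If $\theta_k<10$, then $B_k=b$. Otherwise let $\theta_k\in[10j,10j+10)$ with $j\ge1$. For each $i<j$, the earlier steps that start in $[10i,10i+10)$ advance $\theta$ by at least $9$ in total. By \eqref{eq:clock}, they take time at least $6D_i$. Thus $t_k\ge\tau_j$, and $B_k\le D_{j+1}\le\Psi(\tau_j)\le\Psi(t_k)$.

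It follows that $\norm{\zeta_k}\le\nu k^{-\beta}=e^{-C_0\Psi(t_k)}\le e^{-C_0B_k}$ for $k\le n$. Also $\norm{u_1}\le\nu=e^{-C_0B_1}$. Lemma~\ref{lem:switch}, applied successively with indices starting at $1$, gives $\norm{u_k}\le e^{-B_k}$ for $k\le n$. In particular $\psi=1$ near these iterates. Therefore
\[
\theta_{n+1}-\theta_n=c\eta_n\bigl(1/B_n+O(e^{-B_n})\bigr).
\]
For large $b$ this gives the first part of \eqref{eq:clock} at $k=n$. The second part follows from the bounds on $(\log B)'$.

Hence $\norm{u_n}\le e^{-b}$ for all $n$. On $B(X_n,1/4)$ we then have $\psi=1$, so one of the diagonal entries $\lambda_\pm(\theta)$ of $\Hess\Phi$ equals $-2$.\qed

\begin{thebibliography}{99}\small

\bibitem{absil2005} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. SIAM Journal on Optimization 16 (2005).

\bibitem{neon2} Z. Allen-Zhu and Y. Li. Neon2: Finding local minima via first-order oracles. NeurIPS (2018).

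\bibitem{aa2025} F. Alpay and H. Alakkad. Escaping saddle points via curvature-calibrated perturbations: A complete analysis with explicit constants and empirical validation. arXiv preprint (August 2025).

\bibitem{benaim1999} M. Bena\"im. Dynamics of stochastic approximation algorithms. S\'eminaire de Probabilit\'es XXXIII (1999).

\bibitem{brandiere1996} O. Brandi\`ere and M. Duflo. Les algorithmes stochastiques contournent-ils les pi\`eges? Annales de l'IHP, Probabilit\'es et Statistiques 32 (1996).

\bibitem{carmon2018} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. SIAM Journal on Optimization 28 (2018).

\bibitem{curry1944} H. B. Curry. The method of steepest descent for non-linear minimization problems. Quarterly of Applied Mathematics 2 (1944).

\bibitem{dragomir2026} R.-A. Dragomir, X. Jiang, B. Sun, and N. Boumal. A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494 (2026).

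\bibitem{du2017} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS (2017).

\bibitem{ge2015} R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. COLT (2015).

\bibitem{jin2017} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. ICML (2017).

\bibitem{jin2021} C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. Journal of the ACM 68 (2021).

\bibitem{jin2018} C. Jin, P. Netrapalli, and M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT (2018).

\bibitem{lee2016} J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. COLT (2016).

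\bibitem{liberzon2003} D. Liberzon. Switching in Systems and Control. Birkh\"auser (2003).

\bibitem{mertikopoulos2020} P. Mertikopoulos, N. Hallak, A. Kavis, and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. NeurIPS (2020).

\bibitem{musat2026} A.-A. Mu\c{s}at and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782 (2026).

\bibitem{panageas2017} I. Panageas and G. Piliouras. Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions. ITCS (2017).

\bibitem{pemantle1990} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. Annals of Probability 18 (1990).

\bibitem{reimann2002} P. Reimann. Brownian motors: noisy transport far from equilibrium. Physics Reports 361 (2002).

\bibitem{yin2019} D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett. Defending against saddle point attack in Byzantine-robust distributed learning. ICML (2019).

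\bibitem{zhang2021} C. Zhang and T. Li. Escape saddle points by a simple gradient-descent based algorithm. NeurIPS (2021).

\end{thebibliography}
\end{document}
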